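\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\Ricc}{\operatorname{Ricc}}
\newcommand{\SN}{S^{(N)}}
\newcommand{\ON}{\Omega^{(N)}}
\newcommand{\backward}[1]{\overset{\leftarrow}{#1}}
\newcommand{\wham}[1]{\smallbreak\noindent\textbf{#1}\ }

\begin{document}

\begin{frontmatter}

\title{A Lyapunov Proof of the Error Bound for the Dual Ensemble Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The subject of this paper is the dual ensemble Kalman filter (EnKF) of
Joshi, Taghvaei, Mehta and Meyn, an interacting particle system that solves
the linear quadratic (LQ) control problem by simulation. Their main result is
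that the mean-field limit is exact, and that the empirical covariance of $N$
particles has error $O(N^{-1/2})$ uniformly in the time horizon. We give a
short proof of the error bound by applying It\^o's formula to a single
quadratic Lyapunov function. The proof uses no derivative of the Riccati
flow, no stability theorem for that flow, and no separate moment estimate. It
also removes the additional stability assumption of the original result:
controllability and observability suffice, and the bound holds in mean square
for every $N\geq 2$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In much of reinforcement learning (RL), the system to be controlled is known
only through a simulator, so the equations of dynamic programming cannot be
written down. Joshi, Taghvaei, Mehta and Meyn~\cite{JTMM} proposed to run $N$
coupled copies of the simulator and to read the optimal policy from the
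statistics of the ensemble. Their central example is the linear quadratic
(LQ) problem
\begin{subequations}\label{eq:LQ}
\begin{align}
\min_u\quad J(u)&=\int_0^T\Big(\tfrac12|Cx_t|^2+\tfrac12u_t^\top Ru_t\Big)\ud t
 +\tfrac12x_T^\top P_Tx_T\\
\text{subject to:}\quad \dot x_t&=Ax_t+Bu_t,\qquad x_0=x,
\end{align}
\end{subequations}
with state $x_t\in\R^d$ and input $u_t\in\R^m$. We work under the standing
hypotheses that~\cite{JTMM} places on this problem.

\begin{assumption}\label{ass:standing}
The pair $(A,B)$ is controllable, the pair $(A,C)$ is observable, $R\succ0$
and $P_T\succ0$. The matrix $P_T$ is held fixed as $T$ varies.
\end{assumption}

The algorithm is called the dual ensemble Kalman filter (EnKF). Its empirical
covariance $\SN_t$ estimates $S_t=P_t^{-1}$, where $\frac12x^\top P_tx$ is
the value function. The main result of~\cite{JTMM} has two parts. The
mean-field limit has covariance exactly $S_t$~\cite[Prop.~1]{JTMM}, and for
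finite $N$
\begin{equation}\label{eq:original}
\E\big[\|\SN_t-S_t\|_F\big]\leq\frac{C_1}{\sqrt N}
+C_2e^{-2\lambda(T-t)}\,\E\big[\|\SN_T-S_T\|_F\big],
\end{equation}
with constants that do not depend on time~\cite[Prop.~3]{JTMM}.

The first part is a moment computation, and the difficulty lies in the
second. It is proved in~\cite{JTMM} under an additional hypothesis on the
flow $\phi(t,Q)$ of the time-reversed Riccati equation for $S_t$: there are
$c_1,c_2,\lambda>0$ such that
\begin{equation}\label{eq:extra}
\Big\|\frac{\partial\phi}{\partial Q}(t,Q)\Big\|\leq c_1e^{-2\lambda t},\qquad
\Big\|\frac{\partial^2\phi}{\partial Q^2}(t,Q)\Big\|\leq c_2e^{-2\lambda t}
\end{equation}
for all $t\geq0$ and $Q\succ0$, in the norms induced by the Frobenius
norm~\cite[Assumption~2]{JTMM}.

\textit{Our aim is an elementary proof of~\eqref{eq:original} that needs
nothing beyond Assumption~\ref{ass:standing}.}

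\subsection{Contributions of this paper}

\wham{1.} We prove the error bound using the Lyapunov function
\begin{equation}\label{eq:V-intro}
\big\|(S_t+\Gamma)^{-1/2}(\SN_t-S_t)(S_t+\Gamma)^{-1/2}\big\|_F^2,
\end{equation}
where $\Gamma$ is a discounted controllability Gramian. An algebraic identity
shows that the Riccati drift makes this function decay at a fixed exponential
rate, however large the error is. The It\^o correction is of order $1/N$ and
is controlled by the same function.

\wham{2.} The resulting statement (Prop.~\ref{prop:error}) is stronger
than~\eqref{eq:original}. It is a mean-square bound, and it does not
assume~\eqref{eq:extra}. In particular, $BB^\top$ and $C^\top C$ may both be
singular, and $A$ may have any spectrum.

\subsection{Literature review}

Three lines of earlier work bear on this paper.

\wham{(i) Dual EnKF:} The algorithm and the bound~\eqref{eq:original} are due
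to~\cite{JTMM}. Its authors note that~\eqref{eq:extra} is known for full-rank
$C$, and they leave the general case open. A later
paper~\cite[Thm.~4]{JCTMM} gives mean-square bounds, also for stochastic
control problems and for the inverse of $\SN_t$. It assumes $C^\top C\succ0$
and $N\geq d+1$, and its proof rests on~\cite{BDM19}.

\wham{(ii) Time-uniform bounds for the EnKF:} After time reversal, $\SN$ is a
matrix Riccati diffusion; see~\cite{BDM23} for a survey. Del Moral and
Tugaut~\cite{DMT} derived an equation of this type for the empirical
covariance and obtained uniform bounds for stable signals. The result closest
to ours is that of Bishop and Del Moral~\cite[Thm.~2.3]{BDM19}. It allows
unstable signals and bounds every moment of the error, provided that
$C^\top C\succ0$. In discrete time, Del Moral, Nasri and
R\'emillard~\cite{DNR} obtain uniform bounds from expansions of the Riccati
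flow and estimates for Wishart matrices. Cheng, Sanz-Alonso and
Waniorek~\cite{CSW} treat noise-free dynamics, for which the empirical
covariance obeys the Riccati recursion exactly.

\wham{(iii) Geometry of the Riccati equation:} The ingredients
of~\eqref{eq:V-intro} are classical. For $\Gamma=0$, it is the squared length
of the error in the invariant Riemannian metric on positive definite
matrices, taken at $S_t$. Bougerol~\cite{Bougerol} showed that Riccati maps
contract this metric; a continuous-time version for nondegenerate noise
is~\cite[Lemma~1]{BS}. The inverse of the gap between two Riccati solutions
is known to satisfy a Lyapunov equation~\cite{Willems}, and our
identity~\eqref{eq:W} is a variant of this fact. An inverse gap also appears
in the Floquet-type analysis of~\cite[Sec.~3.3]{DNR}. The discounted Gramian
is borrowed from Bass's method of stabilization~\cite{Armstrong}. What we add
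is the use of this Gramian to shift the metric, so that one differential
inequality controls the particle error.

\subsection{Paper outline}

Sec.~\ref{sec:LQ} recalls the algorithm, states the results and compares the
argument with earlier ones. Sec.~\ref{sec:conc} concludes. Exactness is
proved in \ref{app:exact} and the error bound in \ref{app:error}.

\wham{Notation:} $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius
norms of a matrix, $\trace$ is the trace, and $I$ is the identity. We write
$Z\succeq0$ (resp.\ $Z\succ0$) if $Z$ is symmetric positive semidefinite
(resp.\ definite). We often use that $\trace(Z_1Z_2)\geq0$ for
$Z_1,Z_2\succeq0$.

\section{LQ problem}
\label{sec:LQ}

Set $H:=C^\top C$ and $D:=BR^{-1}B^\top$. We take the following from
finite-horizon LQ theory~\cite{Brockett}. For any terminal matrix
$P_T\succeq0$, the differential Riccati equation (DRE)
\[
-\dot P_t=A^\top P_t+P_tA+H-P_tDP_t
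\]
has a solution $P_t\succeq0$ for all $t\leq T$. The minimum cost from state
$x$ at time $t$ is attained and equals $\frac12x^\top P_tx$, and the optimal
gain is $-R^{-1}B^\top P_t$. If $P_T\succ0$, then $P_t\succ0$.
Differentiating $S_t=P_t^{-1}$ gives
\begin{equation}\label{eq:DRE}
-\dot S_t=\Ricc(S_t),\qquad \Ricc(Q):=-AQ-QA^\top-QHQ+D.
\end{equation}

\subsection{Dual EnKF algorithm}

We recall the construction of~\cite{JTMM}. Each stochastic differential
equation (SDE) below runs backward from time $T$. This means that it is an
It\^o SDE in the variable $T-t$, with terminal data independent of the noise.

\wham{Step 1. Mean-field process:} Let $\eta$ be a Wiener process with
covariance $R^{-1}$, and consider
\begin{equation}\label{eq:mf}
\ud Y_t=AY_t\ud t+B\ud\backward{\eta}_t+\tfrac12\bar S_tH(Y_t+\bar n_t)\ud t,
\qquad Y_T\sim\mathcal N(0,S_T).
\end{equation}
Here $\bar n_t$ and $\bar S_t$ are the mean and covariance of $Y_t$, and a
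solution is required to have bounded second moments on $[0,T]$.

\begin{proposition}\label{prop:exact}
The SDE~\eqref{eq:mf} has a unique solution. It is a Gaussian process with
$\bar n_t=0$ and $\bar S_t=S_t$ for $0\leq t\leq T$. Hence
$X_t:=\bar S_t^{-1}(Y_t-\bar n_t)$ has law $\mathcal N(0,P_t)$.
\end{proposition}

\wham{Step 2. Finite-$N$ approximation:} With independent copies
$\eta^1,\dots,\eta^N$ of $\eta$, the dual EnKF is
\begin{subequations}\label{eq:enkf}
\begin{align}
\ud Y^i_t&=AY^i_t\ud t+B\ud\backward{\eta}{}^i_t
 +\tfrac12\SN_tH\big(Y^i_t+n^{(N)}_t\big)\ud t,\label{eq:enkf-sde}\\
Y^i_T&\stackrel{\text{i.i.d.}}{\sim}\mathcal N(0,S_T),\qquad 1\leq i\leq N,
\label{eq:enkf-terminal}
\end{align}
\end{subequations}
where
\[
n^{(N)}_t:=\frac1N\sum_{i=1}^NY^i_t,\qquad
\SN_t:=\frac1{N-1}\sum_{i=1}^N(Y^i_t-n^{(N)}_t)(Y^i_t-n^{(N)}_t)^\top.
\]

\subsection{Main contribution: Convergence and error analysis}

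\begin{proposition}\label{prop:error}
Under Assumption~\ref{ass:standing}, there are positive constants $\kappa_1$,
$\kappa_2$, $\mu$ and $C_1$, depending only on $(A,B,C,R,P_T)$, such that the
following hold for all $N\geq2$ and $0\leq t\leq T<\infty$.
\begin{enumerate}
\item[(i)] For any terminal ensemble independent of the noise, the
SDE~\eqref{eq:enkf-sde} has a unique solution on $[0,T]$, and
\begin{equation}\label{eq:general}
\E\big[\|\SN_t-S_t\|_F^2\big]\leq\frac{\kappa_1}{N}
+\kappa_2e^{-\mu(T-t)}\,\E\big[\|\SN_T-S_T\|_F^2\big].
\end{equation}
\item[(ii)] For the dual EnKF~\eqref{eq:enkf},
\begin{equation}\label{eq:main}
\E\big[\|\SN_t-S_t\|_F\big]\leq
\Big(\E\big[\|\SN_t-S_t\|_F^2\big]\Big)^{1/2}\leq\frac{C_1}{\sqrt N}.
\end{equation}
In particular, \eqref{eq:original} holds for every choice of $\lambda>0$ and
$C_2>0$.
\end{enumerate}
\end{proposition}

\subsection{Remarks}
\label{sec:remarks}

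\wham{1. The weight.} The Riccati drift is quadratic, so the derivative of a
squared error norm contains a cubic term of no definite sign. With the weight
$(S_t+\Gamma)^{-1}$, this term combines with a quadratic one. The sum has the
right sign simply because $\SN_t+\Gamma\succeq0$.

\wham{2. The shift.} The dissipation that remains is governed by the matrix
$\Ricc(-\Gamma)$. Without a shift this matrix is $D$, which is singular
whenever there are fewer inputs than states. Controllability supplies a
$\Gamma\succ0$ with $\Ricc(-\Gamma)\succ0$. Observability is used only to
keep $S_t$ bounded.

\wham{3. The exponent.} The rate $\mu$ is not claimed to be sharp, but
nothing is lost relative to~\eqref{eq:original}, because~\eqref{eq:main} has
no transient term. For the stationary solution $S^\infty$ of~\eqref{eq:DRE},
it gives
\[
\E\big[\|\SN_t-S^\infty\|_F\big]\leq\frac{C_1}{\sqrt N}+\|S_t-S^\infty\|_F,
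\]
so the algorithm learns at the rate of the DRE itself. If~\eqref{eq:extra} is
assumed, the exponent $2\lambda$ is also recovered for terminal ensembles
other than~\eqref{eq:enkf-terminal}; see \ref{app:rate}.

\subsection{Comparison to literature}

\wham{Perturbation of the flow:} The proof in~\cite{JTMM} writes the error as
a stochastic Alekseev--Gr\"obner integral involving the first two derivatives
of $\phi$. Estimating this integral takes two further inputs. One is the
decay~\eqref{eq:extra}, uniform over the cone, which is assumed. The other is
a time-uniform bound on $\E[\trace\SN_t]$, which is quoted from~\cite{BDM23}.
The proof in~\cite{BDM19} also expands around the deterministic flow and
relies on its stability theory. It obtains moment bounds by comparison with a
scalar Riccati equation, a step that requires $C^\top C\succ0$.

\wham{Lyapunov function:} Here the flow is never differentiated with respect
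to its initial condition, and convergence of the DRE is never used. Stability
and the moment bound both come from the single inequality~\eqref{eq:lyap}.
Table~\ref{tab:compare} lists the hypotheses. We do not pursue the higher
moments of~\cite{BDM19}, the inverse bounds of~\cite{BDM19,JCTMM}, or the
nonlinear mean-field construction of~\cite{JTMM}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
Result & needed beyond Assumption~\ref{ass:standing} & moments\\\hline
\cite[Prop.~3]{JTMM} & the decay estimates~\eqref{eq:extra} & first\\\hline
\cite[Thm.~2.3]{BDM19} & $C^\top C\succ0$ & all\\\hline
\cite[Thm.~4]{JCTMM} & $C^\top C\succ0$ and $N\geq d+1$ & second\\\hline
Prop.~\ref{prop:error} & nothing & second\\\hline
\end{tabular}
\caption{Time-uniform bounds of order $N^{-1/2}$ on $\SN_t-S_t$.}
\label{tab:compare}
\end{table}

\section{Conclusions}
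\label{sec:conc}

The time-uniform error bound for the dual EnKF follows from one quadratic
Lyapunov function, in which the error is measured relative to $S_t+\Gamma$.
The bound therefore holds under the usual hypotheses of LQ theory. Our
constants involve the smallest eigenvalue of a controllability Gramian, and
they can be very conservative when a few inputs drive many states. Any
$\Gamma\succ0$ with $\Ricc(-\Gamma)\succ0$ can be used in the proof, which
leaves room to improve them.

\appendix

\section{Proof of Prop.~\ref{prop:exact}}
\label{app:exact}

This is the moment argument of~\cite{JTMM}, included for completeness. Any
solution of~\eqref{eq:mf} solves a linear SDE with deterministic coefficients
and Gaussian terminal data. It is therefore Gaussian, and its moments satisfy
\[
\dot{\bar n}_t=(A+\bar S_tH)\bar n_t,\qquad -\dot{\bar S}_t=\Ricc(\bar S_t).
\]
Uniqueness for these equations gives $(\bar n_t,\bar S_t)=(0,S_t)$, which
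determines $Y$. Conversely, insert $(0,S_t)$ as the coefficients
in~\eqref{eq:mf}. The solution has mean zero, and its covariance solves a
linear equation that $S_t$ also solves, with the same terminal value. So it
is a solution of~\eqref{eq:mf}. Finally, $X_t=S_t^{-1}Y_t$ has covariance
$S_t^{-1}=P_t$.\qed

\section{Error analysis}
\label{app:error}

\wham{Notation:} Reverse time by setting $\Omega_t:=S_{T-t}$,
$\ON_t:=\SN_{T-t}$ and $\Delta_t:=\ON_t-\Omega_t$. Then
$\dot\Omega_t=\Ricc(\Omega_t)$ and $\Omega_0=P_T^{-1}$, so $\Omega_t$ is
defined for all $t\geq0$ and does not depend on $T$.

\begin{lemma}\label{lem:weight}
Under Assumption~\ref{ass:standing}:
\begin{enumerate}
\item[(i)] $\sup_{t\geq0}\|\Omega_t\|<\infty$.
\item[(ii)] There are $\alpha>0$ and $\Gamma\succ0$ such that
$G:=\Ricc(-\Gamma)\succeq\alpha\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\frac12x^\top\Pi x$ be the minimum cost from $x$ over a horizon of
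length one, with no terminal penalty. Zero cost forces $u=0$ and $Ce^{As}x=0$
on $[0,1]$, so $\Pi\succ0$ by observability. The minimum cost
in~\eqref{eq:LQ} over a horizon of length $t$ is
$\frac12x^\top\Omega_t^{-1}x$. Hence $\Omega_t^{-1}\succeq\Pi$ for $t\geq1$.
On $[0,1]$, $\Omega_t$ is bounded by continuity.

(ii) For $\alpha>\|A\|$, set
\[
\Gamma:=\int_0^\infty e^{-2\alpha s}e^{As}De^{A^\top s}\ud s .
\]
Then $\Gamma\succ0$ by controllability, and integration by parts gives
$A\Gamma+\Gamma A^\top+D=2\alpha\Gamma$. Since $\Gamma\to0$ as
$\alpha\to\infty$, we may fix $\alpha$ with $\|H\|\|\Gamma\|\leq\alpha$. Then
$G=2\alpha\Gamma-\Gamma H\Gamma\succeq\alpha\Gamma$.\qed
\end{proof}

\wham{Proof of Prop.~\ref{prop:error}.} Define
\[
W_t:=(\Omega_t+\Gamma)^{-1},\qquad
V_t:=\trace(W_t\Delta_tW_t\Delta_t)=\|W_t^{1/2}\Delta_tW_t^{1/2}\|_F^2 .
\]
Let $\gamma$ be the smallest eigenvalue of $\Gamma$, let $\rho$ be an upper
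bound for $\|\Omega_t+\Gamma\|$ over $t\geq0$, and put
$\mu:=\alpha\gamma/\rho$. Since $\gamma I\preceq W_t^{-1}\preceq\rho I$ and
$G\succeq\alpha\gamma I$,
\begin{equation}\label{eq:bounds}
G\succeq\mu W_t^{-1},\qquad \gamma^2V_t\leq\|\Delta_t\|_F^2\leq\rho^2V_t .
\end{equation}
We condition on the terminal ensemble, so that $V_0$ is deterministic. The
coefficients of~\eqref{eq:enkf-sde} are polynomials, so there is a unique
solution up to a possible explosion, which Step~4 rules out. Time subscripts
are omitted where no confusion can arise.

\wham{Step 1. Equation for the covariance.} The processes
$\xi^i_t:=B(\eta^i_{T-t}-\eta^i_T)$ are independent Wiener processes with
covariance $D$. Let $\bar\xi$ be their average. The centered particles
$e^i_t:=Y^i_{T-t}-n^{(N)}_{T-t}$ satisfy
\[
\ud e^i=-\big(A+\tfrac12\ON H\big)e^i\ud t+\ud(\xi^i-\bar\xi).
\]
Now $\sum_ie^i=0$, and $\xi^i-\bar\xi$ has covariance $\frac{N-1}{N}D$. The
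product rule applied to $\ON=\frac1{N-1}\sum_ie^i(e^i)^\top$ therefore gives
\begin{equation}\label{eq:ON}
\begin{aligned}
\ud\ON&=\Ricc(\ON)\ud t+\ud M,\\
\ud M&:=\frac1{N-1}\sum_{i=1}^N\big(e^i(\ud\xi^i)^\top+\ud\xi^i(e^i)^\top\big).
\end{aligned}
\end{equation}
By It\^o's formula, $\ud V=(2J_1+J_2)\ud t+2\trace(W\Delta W\ud M)$, where
\begin{align*}
J_1&:=\trace(\dot W\Delta W\Delta)
 +\trace\big(W\Delta W\,[\Ricc(\ON)-\Ricc(\Omega)]\big),\\
J_2\ud t&:=\trace(W\ud M\,W\ud M).
\end{align*}

\wham{Step 2. The Riccati drift.} Put $F:=-(A+\Omega H)$. For every symmetric
matrix $Z$,
\begin{equation}\label{eq:expand}
\Ricc(\Omega+Z)-\Ricc(\Omega)=FZ+ZF^\top-ZHZ .
\end{equation}
We use this twice. First take $Z=-W^{-1}$, so that $\Omega+Z=-\Gamma$.
Multiplying by $W$ on the left and right, and using
$\dot W=-W\Ricc(\Omega)W$, we get
\begin{equation}\label{eq:W}
\dot W+WF+F^\top W=-WGW-H .
\end{equation}
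Next take $Z=\Delta$. By cyclicity of the trace and~\eqref{eq:W},
\begin{align*}
J_1&=\trace\big((\dot W+WF+F^\top W)\,\Delta W\Delta\big)
 -\trace(H\,\Delta W\Delta W\Delta)\\
&=-\trace(WGW\,\Delta W\Delta)
 -\trace\big(H\,\Delta W(W^{-1}+\Delta)W\Delta\big).
\end{align*}
The last trace is nonnegative, because $W^{-1}+\Delta=\ON+\Gamma\succeq0$.
Also $\Delta W\Delta\succeq0$, and $WGW\succeq\mu W$ by~\eqref{eq:bounds}.
Hence
\[
J_1\leq-\mu V .
\]

\wham{Step 3. The It\^o correction.} Since the $\xi^i$ are independent and
$WDW\preceq\trace(WD)W$, the formula for $M$ in~\eqref{eq:ON} gives
\begin{align*}
J_2&=\frac{2}{(N-1)^2}\sum_{i=1}^N(e^i)^\top\big(WDW+\trace(WD)W\big)e^i\\
&\leq\frac{4}{N-1}\trace(WD)\trace(W\ON).
\end{align*}
Here $\trace(WD)\leq\trace(\Gamma^{-1}D)$. Moreover $\trace(W\Omega)\leq d$,
and $\trace(W\Delta)\leq\sqrt{dV}$ by the Cauchy--Schwarz inequality. Setting
$\beta:=\trace(\Gamma^{-1}D)/\mu$ and $\epsilon:=\beta/(N-1)$, we obtain
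\[
J_2\leq4\mu\epsilon\big(d+\sqrt{dV}\big)\leq\mu V+\mu b,\qquad
b:=4d\epsilon(1+\epsilon),
\]
where we used $4\epsilon\sqrt{dV}\leq V+4d\epsilon^2$. Together with Step~2,
this bounds the drift of $V$:
\begin{equation}\label{eq:lyap}
2J_1+J_2\leq-\mu V+\mu b .
\end{equation}

\wham{Step 4. Integration.} Let $\tau_k:=\inf\{t:V_t\geq k\}$ for $k>V_0$. Up
to time $\tau_k$ the matrix $\ON$ is bounded, and hence so is each $e^i$. On
this interval the particles solve a linear SDE with bounded coefficients, so
they do not explode, and the stopped stochastic integral in $V$ is a
martingale. By~\eqref{eq:lyap},
\[
\E\big[e^{\mu(t\wedge\tau_k)}V_{t\wedge\tau_k}\big]\leq V_0+be^{\mu t},
\qquad 0\leq t\leq T .
\]
The left side is at least $k\,\Prob(\tau_k\leq t)$. Thus
$\Prob(\tau_k\leq T)\to0$ as $k\to\infty$, and there is no explosion. Fatou's
lemma gives $\E[V_t]\leq b+e^{-\mu t}V_0$. Use~\eqref{eq:bounds} and
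$N-1\geq N/2$, and average over the terminal ensemble. This
proves~\eqref{eq:general} with
\begin{equation}\label{eq:constants}
\kappa_1=8d\rho^2\beta(1+\beta),\qquad \kappa_2=\rho^2/\gamma^2 .
\end{equation}

Under~\eqref{eq:enkf-terminal}, $\SN_T$ is a Gaussian sample covariance. It
has mean $S_T$, and its $(j,l)$ entry has variance
$\big((S_T)_{jj}(S_T)_{ll}+(S_T)_{jl}^2\big)/(N-1)$; see~\cite{Anderson}.
Summing over the entries,
\[
\E\big[\|\SN_T-S_T\|_F^2\big]=\frac{(\trace S_T)^2+\trace(S_T^2)}{N-1}
\leq\frac{4(\trace S_T)^2}{N}.
\]
Hence~\eqref{eq:main} holds with $C_1^2=\kappa_1+4\kappa_2(\trace S_T)^2$. It
implies~\eqref{eq:original}, whose last term is nonnegative.\qed

\section{The exponent for other terminal ensembles}
\label{app:rate}

This appendix justifies the last sentence of Sec.~\ref{sec:remarks}; it is
not needed for Prop.~\ref{prop:error}. Suppose that the first estimate
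in~\eqref{eq:extra} holds. Consider terminal ensembles, independent of the
noise, for which $\E[\|\SN_T\|_F^2]$ is bounded in $N$. By convexity of the
cone and continuity of the flow,
\begin{equation}\label{eq:lip}
\|\phi(t,\ON_0)-\Omega_t\|_F\leq c_1e^{-2\lambda t}\|\Delta_0\|_F .
\end{equation}
The proof of~\eqref{eq:general} used only that $\Omega$ is a bounded positive
semidefinite solution of $\dot\Omega=\Ricc(\Omega)$. Conditionally on the
ensemble, it therefore applies with $\phi(t,\ON_0)$ in place of $\Omega_t$.
The initial error is then zero, and by~\eqref{eq:lip} we may replace $\rho$
by $\rho':=\rho+c_1\|\Delta_0\|_F$. Since $\beta$ is then proportional to
$\rho'$ and $\rho'\geq\gamma$, the constant $\kappa_1$
in~\eqref{eq:constants} is at most $c_0^2(\rho')^4$, where $c_0$ depends only
on $(A,B,C,R)$. Jensen's inequality and the triangle inequality give
\[
\E\big[\|\Delta_t\|_F\big]\leq\frac{c_0\,\E[(\rho')^2]}{\sqrt N}
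+c_1e^{-2\lambda t}\,\E\big[\|\Delta_0\|_F\big].
\]
This is~\eqref{eq:original} with $C_2=c_1$ and with the $\lambda$
of~\eqref{eq:extra}.

\begin{thebibliography}{99}

\bibitem{JTMM}
A.~A. Joshi, A.~Taghvaei, P.~G. Mehta, S.~P. Meyn, Controlled interacting
particle algorithms for simulation-based reinforcement learning, Systems \&
Control Letters 170 (2022) 105392. arXiv:2107.01244.

\bibitem{JCTMM}
A.~A. Joshi, H.-S. Chang, A.~Taghvaei, P.~G. Mehta, S.~P. Meyn, Interacting
particle systems for fast linear quadratic RL, arXiv:2406.11057.

\bibitem{BDM19}
A.~N. Bishop, P.~Del~Moral, On the stability of matrix-valued Riccati
diffusions, Electronic Journal of Probability 24 (2019), no.~84, 1--40.
arXiv:1808.00235.

\bibitem{BDM23}
A.~N. Bishop, P.~Del~Moral, On the mathematical theory of ensemble
(linear-Gaussian) Kalman--Bucy filtering, Mathematics of Control, Signals,
and Systems 35 (2023) 835--903. arXiv:2006.08843.

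\bibitem{DMT}
P.~Del~Moral, J.~Tugaut, On the stability and the uniform propagation of
chaos properties of ensemble Kalman--Bucy filters, Annals of Applied
Probability 28 (2018) 790--850. arXiv:1605.09329.

\bibitem{DNR}
P.~Del~Moral, B.~Nasri, B.~R\'emillard, Fluctuations and long-time stability
of multivariate ensemble Kalman filters, arXiv:2601.17392 (2026).

\bibitem{CSW}
X.~Cheng, D.~Sanz-Alonso, N.~Waniorek, Time-uniform accuracy of ensemble
Kalman filters with localization, arXiv:2609.23927 (2026).

\bibitem{Bougerol}
P.~Bougerol, Kalman filtering with random coefficients and contractions, SIAM
Journal on Control and Optimization 31 (1993) 942--959.

\bibitem{BS}
S.~Bonnabel, R.~Sepulchre, The geometry of low-rank Kalman filters,
arXiv:1203.4049 (2012).

\bibitem{Willems}
J.~C. Willems, Least squares stationary optimal control and the algebraic
Riccati equation, IEEE Transactions on Automatic Control 16 (1971) 621--634.

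\bibitem{Armstrong}
E.~S. Armstrong, An extension of Bass' algorithm for stabilizing linear
continuous constant systems, IEEE Transactions on Automatic Control 20 (1975)
153--154.

\bibitem{Brockett}
R.~W. Brockett, Finite Dimensional Linear Systems, SIAM, 2015.

\bibitem{Anderson}
T.~W. Anderson, An Introduction to Multivariate Statistical Analysis, 3rd
ed., Wiley, 2003.

\end{thebibliography}

\end{document}
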